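# Necessary and Sufficient Kernel Certificates for the Convergence Rates of Accelerated Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang showed that a convergence rate of an ODE model for a first-order method follows from the positive semidefiniteness of an integral kernel. We turn their sufficient condition into an exact one by adding multipliers for the convexity inequalities between any two times on the trajectory. For a class of dynamics that contains all of their models for minimizing function values, a guarantee is true if and only if the enlarged kernel can be made positive semidefinite. Thus the continuous-time performance estimation problem has neither a relaxation gap nor a duality gap, and its dual optimum is attained. The new multipliers cannot be dispensed with: we give flows whose worst-case constant equals that of Nesterov's ODE, while the best constant given by the original test is arbitrarily large. We also determine the best guarantees that a kernel with a prescribed speed can achieve.

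## 1 Introduction

The problem underlying this paper is

$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$

where $f$ has a minimizer $x^*$ and belongs to the class $\mathcal F_\mu(\mathbb R^d)$ of $C^1$, $\mu$-strongly convex functions, with $\mu\ge0$. The standard limiting ODEs of accelerated methods for (1) take the form

$$\dot X(t)=-\int_0^tH(t,\tau)\nabla f(X(\tau))\,d\tau,\qquad X(0)=x_0,\tag{2}$$

where $H$ is called the H-kernel [8]. Put $\tilde f(x)=f(x)-\frac\mu2\|x-x^*\|^2$. Kim and Yang [7, Theorem 1] used a continuous-time performance estimation problem (PEP) to obtain a test for guarantees of the form

$$\tilde f(X(T))-\tilde f(x^*)\le\theta\big(\tilde f(x_0)-\tilde f(x^*)\big)+\nu\|x_0-x^*\|^2.\tag{3}$$

Their test uses convexity only between $X(t)$ and $x^*$. When it fails, nothing follows about (3).

Our main result, Theorem 1, is a kernel test that is necessary as well as sufficient. It reduces to the test of [7] when two of its three multipliers vanish. Proposition 2 shows that the two tests can differ by an arbitrarily large factor. Theorem 2 extends exactness to other performance criteria, and Theorem 3 identifies the best pairs $(\theta,\nu)$ over all regular kernels.

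In discrete time, exactness follows from convex interpolation and finite-dimensional duality. That argument does not carry over. The convexity inequality between times $s$ and $t$ degenerates as $s\to t$, so there is no Slater point in the usual sense. Moreover, $\nabla f$ obeys no Lipschitz bound, and $H$ may be singular at the origin. Our main tool is a construction of rapidly oscillating trajectories. They create slack arbitrarily close to the diagonal $s=t$, at a cost that does not grow with the frequency.

### 1.1 Related work

**Continuous-time models.** Su, Boyd and Candès [13] derived the ODE of Nesterov's accelerated gradient method (AGM). The closest work to ours is [7], from which we take the formulation, the reparametrization for $\mu>0$, and the idea of a PEP kernel. The optimality established there is relative to the inequalities that the test uses. The conditions of Moucer, Taylor and Bach [10] are exact within a prescribed family of quadratic Lyapunov functions. Ushiyama, Sato and Matsuo use a continuous-time PEP to optimize rates [15] and study how rates should be normalized under time rescaling [16]. To our knowledge, no earlier kernel test has been shown to certify every true guarantee (3).

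**Performance estimation and multipliers.** PEP is due to Drori and Teboulle [5]. Taylor, Hendrickx and Glineur [14] made it exact in discrete time by imposing interpolation inequalities between all pairs of iterates, and we follow that idea. Our multipliers are time-varying relatives of the Zames–Falb multipliers [17]. Kharitenko and Scherer [6] proved that these give an exact stability test in discrete time when the dimension is unrestricted. Obtaining multipliers by separation from a convex cone of constraint values is the classical approach to the S-procedure [9].

**Lower bounds.** Theorem 3 adapts the max-of-linear-functions construction of Nemirovski and Yudin [12]. It is a continuous-time counterpart of the exact oracle bounds in [2, 4] and, for weighted initial conditions, in [3]. Asymptotic lower bounds for a class of ODEs on smooth functions appear in [11].

## 2 Preliminaries and notations

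**Regular kernels.** Throughout, $H$ is bounded and continuous on $\Delta=\{(t,\tau):0<\tau\le t\le T\}$. Kernels defined on $\Delta$ are extended by zero for $\tau>t$. We call $H$ *regular* if

- (R1) $H\in C^2(\Delta)$, and $t\|\nabla H(t,\tau)\|$ is bounded on $\{t/2\le\tau\le t\}$;
- (R2) $h:=\inf_tH(t,t)>0$;
- (R3) for some $t_0\in(0,T]$, we have $H(t,\tau)\ge0$ whenever $t\le t_0$.

Every kernel that is $C^2$ on the closed triangle and positive on its diagonal is regular. The ODE $\ddot X+b(t)\dot X+c\nabla f(X)=0$, started at rest, has the kernel $c\exp(-\int_\tau^tb)$. This kernel is regular if $c>0$, $b\in C^1((0,T])$ is nonnegative, and $tb(t)$ is bounded. This covers the AGM, AGM-SC, unified AGM, TMM and ITEM ODEs of [7].

**Reparametrization.** As in [7], let $H^F$ be the bounded solution of the Volterra equation

$$H^F(t,\tau)=H(t,\tau)-\mu\int_\tau^tH(t,s)W^F(s,\tau)\,ds,\qquad W^F(t,\tau)=\int_\tau^tH^F(s,\tau)\,ds.$$

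Then (2) is equivalent to the same equation with $H^F$ in place of $H$ and $f-\frac\mu2\|\cdot-x_0\|^2$ in place of $f$. We write $a(t)=1-\mu\int_0^tW^F(t,\tau)\,d\tau$.

**Positive semidefinite kernels.** For a symmetric integrable kernel $S$, the notation $S\succeq0$ means that $\iint S(t,\tau)g(t)g(\tau)\,dt\,d\tau\ge0$ for all continuous $g$. By dominated convergence, the inequality then holds for all bounded measurable $g$.

**Interpolation.** The following fact is known [14, 1]. We include its short proof.

**Proposition 1.** *Let $(y_t,g_t,\varphi_t)_{t\in I}$ be a bounded family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ such that*

$$\varphi_s-\varphi_t-\langle g_t,y_s-y_t\rangle\ge\tfrac1{2L}\|g_s-g_t\|^2\quad\text{for all }s,t\in I.$$

*Then some convex $F$ with $L$-Lipschitz gradient satisfies $F(y_t)=\varphi_t$ and $\nabla F(y_t)=g_t$ for all $t\in I$.*

*Proof.* The function $\Phi(v)=\sup_t\{\langle y_t,v\rangle-\varphi_t+\frac1{2L}\|v-g_t\|^2\}$ is finite and $\frac1L$-strongly convex. At $v=g_s$, the supremum is attained at $t=s$. Hence $y_s\in\partial\Phi(g_s)$ and $\Phi(g_s)=\langle y_s,g_s\rangle-\varphi_s$. Take $F=\Phi^*$. ∎

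## 3 Exact continuous PEP for minimizing objective function value

Fix $\theta\ge0$ and $\nu>0$.

### 3.1 PEP with two-time constraints

A *path* is a triple $\xi=(y,g,\varphi)$ with $y\in C^1([0,T];\mathbb R^d)$, $g\in C([0,T];\mathbb R^d)$ and $\varphi\in C^1([0,T];\mathbb R)$, for some $d$, such that

$$\dot y(t)=-\int_0^tH(t,\tau)\big(g(\tau)+\mu y(\tau)\big)\,d\tau,\qquad\dot\varphi=\langle g,\dot y\rangle.\tag{4}$$

A path is specified by $z=y(0)$, $\varphi(0)$, and either $G=g+\mu y$ or $g$. These data can be chosen freely. In terms of $g$, we have

$$y(t)=a(t)z-\int_0^tW^F(t,\tau)g(\tau)\,d\tau,\qquad\|\dot y(t)\|\le Ct(\|z\|+\|g\|_\infty).\tag{5}$$

Let $I=[0,T]\cup\{\star\}$, where $y(\star)=g(\star)=0$ and $\varphi(\star)=0$. The *slack* of a path is

$$D_\xi(s,t)=\varphi(s)-\varphi(t)-\langle g(t),y(s)-y(t)\rangle,\qquad s,t\in I.$$

For $s,t\in[0,T]$, equation (4) gives

$$D_\xi(s,t)=\int_t^s\langle g(u)-g(t),\dot y(u)\rangle\,du.\tag{6}$$

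Each solution of (2) with $f\in\mathcal F_\mu$ generates the path $\big(X-x^*,\nabla\tilde f(X),\tilde f(X)-\tilde f(x^*)\big)$. Its slack is nonnegative by convexity, and (3) reads

$$J(\xi):=\theta\varphi(0)+\nu\|z\|^2-\varphi(T)\ge0.$$

We call a path *interpolable* if, for some $L>0$, we have $D_\xi(s,t)\ge\frac1{2L}\|g(s)-g(t)\|^2$ on $I^2$. By Proposition 1, such a path is generated by a solution of (2) with $f=F+\frac\mu2\|\cdot\|^2$ and $x^*=0$.

### 3.2 Lagrangian dual and strong duality

Let $w(s,t)=\max\{s,t\}^2$. A *system of multipliers* consists of

- a nonnegative function $\kappa\in L^1([0,T])$;
- a finite nonnegative Borel measure $\rho$ on $[0,T]$;
- a nonnegative Borel measure $\Lambda(ds,dt)=\Lambda_t(ds)\,dt$ on $[0,T]^2$ with $\int w\,d\Lambda<\infty$.

By (5) and (6), $|D_\xi|/w$ is bounded. The following Lagrangian is therefore well defined:

$$Q(\xi)=J(\xi)-\int_0^T\kappa(t)D_\xi(\star,t)\,dt-\int D_\xi(s,\star)\,\rho(ds)-\int D_\xi\,d\Lambda.\tag{7}$$

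It is independent of $\varphi(0)$ exactly when

$$\int_0^T\kappa(t)\,dt-\rho([0,T])=1-\theta.\tag{8}$$

To express $Q$ through a kernel, set

$$N(t,u)=\begin{cases}\Lambda_t([0,u)),&u<t,\\-\Lambda_t((u,T]),&u>t,\end{cases}\qquad\lambda(u)=1-\int_u^T\kappa(t)\,dt+\rho((u,T])-\int_0^TN(t,u)\,dt.$$

By (6), $\int D_\xi\,d\Lambda=\iint N(t,u)\langle g(t)-g(u),\dot y(u)\rangle\,du\,dt$. Assume (8) and substitute $\varphi(t)=\varphi(0)+\int_0^t\langle g,\dot y\rangle$ into (7). This gives

$$Q(\xi)=\nu\|z\|^2-\int_0^T\Big\langle g(t),\ \lambda(t)\dot y(t)+\kappa(t)y(t)+\int_0^TN(t,u)\dot y(u)\,du\Big\rangle dt.$$

Now define

$$\begin{aligned}K(t,\tau)&=\lambda(t)H^F(t,\tau)+\kappa(t)W^F(t,\tau)+\int_\tau^TN(t,u)H^F(u,\tau)\,du,\\ \alpha(t)&=\frac12\Big(\lambda(t)\dot a(t)+\kappa(t)a(t)+\int_0^TN(t,u)\dot a(u)\,du\Big),\end{aligned}$$

and the *PEP kernel*

$$S(t,\tau)=\nu\big(K(t,\tau)+K(\tau,t)\big)-2\alpha(t)\alpha(\tau).\tag{9}$$

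We have $\iint u|N(t,u)|\,du\,dt=\frac12\int|s^2-t^2|\,d\Lambda<\infty$, and hence $\int u|\lambda(u)|\,du<\infty$. The quantities $\dot y(u)$, $\dot a(u)$ and $\int_0^u|H^F(u,\tau)|\,d\tau$ are all $O(u)$. Thus $K$ and $\alpha$ are integrable, and Fubini's theorem applies throughout. Inserting (5) and completing the square yields

$$Q(\xi)=\nu\Big\|z-\frac1\nu\int_0^T\alpha(t)g(t)\,dt\Big\|^2+\frac1{2\nu}\iint S(t,\tau)\langle g(t),g(\tau)\rangle\,dt\,d\tau.\tag{10}$$

**Theorem 1.** *Let $H$ be regular, $\mu\ge0$, $\theta\ge0$ and $\nu>0$. The following are equivalent.*

*(a) The guarantee (3) holds for all $d$, all $f\in\mathcal F_\mu(\mathbb R^d)$ with a minimizer $x^*$, and all solutions of (2).*

*(b) The same holds for those $f$ whose gradient is Lipschitz.*

*(c) There is a system of multipliers that satisfies (8) and has $S\succeq0$.*

*The implications (c)⇒(a)⇒(b) do not require regularity.*

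If (c) holds, then $Q\ge0$ by (10). Hence $J\ge0$ on every path with nonnegative slack, which gives (a) and thus (b). The implication (b)⇒(c) is proved in Appendices A and B.

**Remark 1.** Take $\Lambda=0$, $\rho=0$, $\kappa=\dot\lambda^F$ and $\theta=\lambda^F(0)$, where $\lambda^F$ is nondecreasing and $\lambda^F(T)=1$. Then $\lambda=\lambda^F$ and $\alpha=\frac12\frac d{dt}(\lambda^Fa)$, so (9) is the kernel $S^F$ of [7, Theorem 1].

**Remark 2.** Statement (c) involves the same constants as (a). In particular, for fixed $\theta$, the smallest valid $\nu$ has a certificate whenever it is positive and finite.

### 3.3 Applying the test to a flow with averaging

We now show that $\Lambda$ is needed. Let $\mu=0$, $T=1$, $0<\varepsilon\le1/32$ and $0<\delta<1/2$. Fix a smooth nondecreasing function $\Pi$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1-\delta]$ and $\chi(1)=1$. With $\lambda(t)=t^2-\varepsilon\Pi(t)+\varepsilon\chi(t)$, consider

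$$\lambda\dot X=2t(U-X)+\varepsilon\dot\chi\,(\bar X-X),\qquad\dot U=-\tfrac t2\nabla f(X),\qquad\dot{\bar X}=\dot\Pi X,\tag{11}$$

where $X(0)=U(0)=x_0$ and $\bar X(0)=0$. For $\varepsilon=0$, this is the AGM ODE. The additional term pulls the output slightly toward an average of the earlier trajectory.

**Proposition 2.** *The flow (11) has a regular H-kernel with $1\le H(t,t)\le(1-16\varepsilon)^{-1}$. Moreover:*

*(a) For $\theta=0$, the smallest valid constant in (3) is $\nu=2$.*

*(b) For fixed $\varepsilon$, there is $c>0$ such that, for all small $\delta$, every certificate with $\Lambda=0$ has $\theta+\nu\ge c\,\delta^{-1/2}$.*

The proof is in Appendix C. Since [7, Theorem 1] requires $\theta<1$, every constant $\nu$ that it gives for (11) tends to infinity as $\delta\to0$, whichever multiplier $\lambda^F$ is used.

## 4 Exact continuous PEP for other criteria

The proof of necessity uses little about $J$. More generally, let

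$$J(\xi)=c_0\varphi(0)+c_1\varphi(T)+\sum_{i,j=1}^3c_{ij}\langle v_i,v_j\rangle,\qquad(v_1,v_2,v_3)=(y(0),y(T),\dot y(T)),\tag{12}$$

with arbitrary real coefficients. This includes guarantees on $\|X(T)-x^*\|^2$, on $\|\dot X(T)\|^2$, and on $f(X(T))-f(x^*)=\varphi(T)+\frac\mu2\|y(T)\|^2$.

**Theorem 2.** *Let $H$ be regular and let $J$ have the form (12). The following are equivalent.*

*(a) $J\ge0$ on every path generated by a solution of (2) with $f\in\mathcal F_\mu(\mathbb R^d)$, for every $d$.*

*(b) The same holds for those $f$ whose gradient is Lipschitz.*

*(c) For some system of multipliers, the Lagrangian (7) is nonnegative on all paths.*

The proof is in Appendix B.

## 5 Optimal guarantees among all regular kernels

Any flow can be sped up by rescaling time, so kernels must be normalized before they are compared. We use the quantity

$$\ell(H)=\int_0^T\sqrt{H(t,t)/2}\,dt,$$

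which is invariant under changes of time. Write $\operatorname{ch}(u)=\cosh(\sqrt\mu u)$ and $\operatorname{sh}(u)=\sinh(\sqrt\mu u)/\sqrt\mu$, with $\operatorname{sh}(u)=u$ when $\mu=0$. Let

$$\beta(u)=\sqrt\theta\operatorname{ch}(u)+\sqrt\nu\operatorname{sh}(u).$$

**Theorem 3.** *If a regular kernel $H$ satisfies the statements of Theorem 1, then $\beta(\ell(H))\ge1$. Conversely, if $\beta(T)\ge1$, then these statements hold for*

$$\ddot X+3\frac{\dot\beta}\beta\dot X+2\nabla f(X)=0,\qquad\dot X(0)=0,\tag{13}$$

*whose kernel is regular and has $\ell=T$.*

The proof is in Appendix D. Three guarantees obtained in [7] satisfy $\beta(\ell)=1$:

| Model | $\ell$ | $\theta$ | $\nu$ |
|---|---|---|---|
| AGM ODE | $T/\sqrt2$ | $0$ | $2/T^2$ |
| TMM ODE | $T$ | $e^{-2\sqrt\mu T}$ | $\mu e^{-2\sqrt\mu T}$ |
| ITEM ODE | $T$ | $0$ | $\mu\operatorname{csch}^2(\sqrt\mu T)$ |

No regular kernel with the same $\ell$ can lower one of these constants without raising the other.

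## 6 Conclusion

With two-time multipliers, positive semidefinite kernels certify every true dimension-free guarantee (3) for a regular H-kernel. Without them, the loss can be unbounded. Our necessity proof does not cover kernels that are singular at the terminal time, such as that of the OGM-G ODE. We also do not know whether $\Lambda=0$ always suffices for second-order ODEs.

## A Paths with large slack and bounded cost

For paths $\xi,\xi'$ and $A\ge0$, define

$$\xi\oplus\xi'=\big((y,y'),(g,g'),\varphi+\varphi'\big),\qquad A\xi=(\sqrt A\,y,\sqrt A\,g,A\varphi).$$

Both $D$ and $J$ are additive and positively homogeneous under these operations. We write $\bar t=\max\{s,t\}$.

**Lemma 1.** *Let $H$ be regular. There is a constant $C_0$ such that, for all $\delta,M>0$, some interpolable path $\eta$ satisfies $|\varphi|,\|y\|,\|\dot y\|\le C_0$ and, for all $s,t\in[0,T]$,*

$$D_\eta(\star,t)\ge1,\qquad D_\eta(t,\star)\ge1,\qquad D_\eta(s,t)\ge\min\{w(s,t),M|s-t|^2\}\ \text{ if }\bar t\ge\delta.$$

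*Proof.* It suffices to treat small $\delta$ and to obtain the last inequality for $\bar t\ge4\delta$. The constants $c,C>0$ below may change from line to line. They do not depend on $\delta$, on $M$, or on the frequencies $\omega,\Omega$.

Let $B=\sup|H|$. By (R1) and (R2), there is $c_*\in(0,\frac12]$ such that $H(t,\tau)\ge h/2$ for $(1-c_*)t\le\tau\le t$. Together with (R3), this gives

$$\int_0^tH(t,\tau)\,d\tau\ge ct\qquad(t\le t_0).\tag{14}$$

**Step 1: an increasing solution.** For $q\in\mathbb R$, let $y_q$ solve

$$\dot y_q(t)=-q\int_0^tH(t,\tau)y_q(\tau)\,d\tau,\qquad y_q(0)=1.$$

The Neumann series shows that $y_q(t)$ and $\dot y_q(t)$ are entire functions of $q$. We claim that, for large $k$, the function $Z=y_{-k^2}$ has $\dot Z>0$ on $(0,T]$.

On $(0,t_0]$, the claim follows from the series, (R3) and (14). Put $\sigma=c_*t_0/4$, and choose $b>0$ with $BTe^{-b\sigma}\le h\sigma/4$. Suppose that $\dot Z\le bZ$ somewhere in $[t_0/2,T]$, and let $t$ be the first such time. Then $Z$ is increasing on $[0,t]$. Moreover,

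$$\int_0^tH(t,\tau)Z(\tau)\,d\tau\ge\frac h4\int_{t-\sigma}^tZ.\tag{15}$$

Indeed, $H(t,\cdot)\ge h/2$ on $[t-2\sigma,t]$, so for $t\le t_0$ the inequality follows from (R3). For $t>t_0$, we have $Z(\tau)\le e^{-b\sigma}Z(t-\sigma)$ for all $\tau\le t-2\sigma$. The interval $[0,t-2\sigma]$ therefore contributes at least $-\frac{h\sigma}4Z(t-\sigma)\ge-\frac h4\int_{t-\sigma}^tZ$.

Let $Y(u)=\int_0^uZ$. Monotonicity and (15) give $\dot Z(t)\ge k^2h\sigma Y(t)/(4T)$. On the other hand, $\dot Z\le k^2BY$ on $[0,t]$. Multiplying by $Z=\dot Y$ and integrating yields $Z^2\le1+k^2BY^2$. Since $Y(t)\ge t_0/2$, it follows that $Z(t)\le(2/t_0+k\sqrt B)Y(t)$. For large $k$, these two bounds contradict $\dot Z(t)\le bZ(t)$. This proves the claim, and we fix such a $k$.

**Step 2: slack near the origin.** Let $\gamma(t)=(t^2+\delta^2)^{-1/4}$. This function is decreasing and satisfies $c\le\gamma(t)\le t^{-1/2}$. Since $\gamma(\tau)\le(t/\tau)^{1/2}\gamma(t)$ for $\tau\le t$, we also have $\int_0^t\gamma\le2t\gamma(t)$.

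Choose $A>0$ with $A\dot Z\ge2B\sqrt T+1$ on $[t_0,T]$. Let $\eta_1$ be the scalar path with $z=\varphi(0)=0$ and $G=\gamma+Ak^2Z$. Then $-\dot y(t)=\int_0^tH(t,\tau)\gamma(\tau)\,d\tau+A\dot Z(t)$. Using (14) for $t\le t_0$ and the choice of $A$ for $t\ge t_0$, we obtain

$$ct\gamma(t)\le-\dot y(t)\le Ct\gamma(t)\qquad(0\le t\le T).$$

Thus $|\dot y|\le C\sqrt t$, $|y|\le Ct^{3/2}$ and $|g|\le C\gamma$. Consequently, $|\varphi|\le C$ and $|gy|\le C$.

Next, $\dot g=-\frac t2\gamma^5+O(t\gamma)$, uniformly in $\delta$. Because $\gamma^4=(t^2+\delta^2)^{-1}$, there is $t_1\in(0,t_0]$ such that, for all $\delta\le t_1$,

$$\tfrac14t\gamma^5\le-\dot g\le t\gamma^5\ \text{ on }[0,t_1],\qquad|\dot g|\le C\ \text{ on }[t_1,T].$$

By (6), $D_{\eta_1}(s,t)=\int_t^s\int_t^u\dot g(v)\dot y(u)\,dv\,du$. The integrand is at least $-C$ everywhere, and it is nonnegative on $[0,t_1]^2$. If $\delta\le\bar t\le t_1$, it is at least $c/\bar t$ when $u$ and $v$ both lie in the upper half of the interval between $s$ and $t$. Hence

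$$D_{\eta_1}\ge-C|s-t|^2\ \text{ on }[0,T]^2,\qquad D_{\eta_1}\ge c|s-t|^2\ \text{ if }\delta\le\bar t\le t_1.\tag{16}$$

Finally, $|\dot y|\ge c\delta^2|\dot g|$ on $[0,\delta]$. Therefore $D_{\eta_1}\ge c\delta^2|g(s)-g(t)|^2$ on $[0,\delta]^2$.

**Step 3: slack away from the origin.** For $q>\mu$, the triple $\big(y_q,(q-\mu)y_q,\frac{q-\mu}2y_q^2\big)$ is an interpolable path. Its slack is $\frac{q-\mu}2(y_q(s)-y_q(t))^2$ on $I^2$.

Fix $(s,t)$ with $\bar t\ge t_1$. The divided difference $(y_q(s)-y_q(t))/(s-t)$, read as $\dot y_q(t)$ when $s=t$, is entire in $q$. By Step 1, it is nonzero at $q=-k^2$, so it is nonzero for some $q>\mu$. The same argument applies to $y_q(t)$ for each $t\in[0,T]$. By continuity and compactness, finitely many values of $q$ suffice for all these points. A multiple of the direct sum of the corresponding paths is an interpolable path $\eta_2$, independent of $\delta$, such that

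$$D_{\eta_2}(\star,t)\ge1,\qquad D_{\eta_2}(t,\star)\ge1,\qquad D_{\eta_2}(s,t)\ge|s-t|^2\ \text{ if }\bar t\ge t_1.\tag{17}$$

**Step 4: slack near the diagonal.** Let $r(t)=t\psi(t/\delta)$, where $\psi$ is a fixed smooth function with values in $[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put $p(u)=H(u,u)r(u)$. We have $|\dot r|\le C$, and $|\dot p|\le C$ by (R1).

Identify $\mathbb R^2$ with $\mathbb C$, and consider the path with $z=0$, $\varphi(0)=0$ and $G(t)=\omega r(t)e^{i\omega t}$. Write $R(u,\tau)=H(u,\tau)r(\tau)$. Two integrations by parts give

$$\dot y(u)=ip(u)e^{i\omega u}+\frac{E(u)}\omega,\qquad E(u)=-\partial_\tau R(u,u)e^{i\omega u}+\int_0^u\partial_\tau^2R(u,\tau)e^{i\omega\tau}d\tau.$$

The first term of $E$ is bounded by $C$, by (R1). The functions $\mathbf 1_{[0,u]}\partial^2_\tau R(u,\cdot)$, $u\in[0,T]$, form a compact subset of $L^1$. By the Riemann–Lebesgue lemma, the second term thus tends to zero uniformly in $u$. So $|E|\le C$ for all $\omega$ above some threshold $\omega_0(\delta)\ge1$.

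For these frequencies, $|\dot y|\le C$, and one more integration by parts gives $|y|\le C/\omega$. Since $G(u)$ is orthogonal to $ie^{i\omega u}$, we also have $|\langle g,\dot y\rangle|\le C$. Hence $|\varphi|\le C$ and $|\langle g,y\rangle|\le C$.

Substituting $g=G-\mu y$ into (6) gives

$$D(s,t)=r(t)\int_t^sp(u)\,\omega\sin\omega(u-t)\,du+\frac1\omega\int_t^s\langle G(u)-G(t),E(u)\rangle\,du-\frac\mu2|y(s)-y(t)|^2.$$

The first integral equals

$$p(t)\big(1-\cos\omega(s-t)\big)-\int_t^s\dot p(u)\big(\cos\omega(s-t)-\cos\omega(u-t)\big)\,du.$$

Let $v_\omega=\min\{1,\omega|s-t|\}$. For $u$ between $t$ and $s$, the difference of cosines is at most $2v_\omega$ in absolute value, and $|G(u)-G(t)|/\omega\le C|s-t|+2r(t)v_\omega$. Therefore

$$D(s,t)\ge h\,r(t)^2\big(1-\cos\omega(s-t)\big)-Cr(t)v_\omega|s-t|-C|s-t|^2.\tag{18}$$

We now average over frequencies. The function $x\mapsto\int_1^2(1-\cos ux)\,du$ is continuous and positive for $x\ne0$. It behaves like $\frac76x^2$ at zero and tends to $1$ at infinity. For $\Omega\ge\omega_0(\delta)$, the mean of $1-\cos\omega(s-t)$ over $\omega\in[\Omega,2\Omega]$ is thus at least $cv_\Omega^2$.

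The function $(1-\cos\omega x)/x^2$ extends to a uniformly continuous function on $[\Omega,2\Omega]\times[-T,T]$. Hence the mean over a sufficiently fine uniform grid of $n$ frequencies is at least $\frac c2v_\Omega^2$ for all $s,t$. Let $\eta_3$ be $\frac1n$ times the direct sum of the corresponding $n$ paths. By (18), the bound $v_\omega\le2v_\Omega$, and Young's inequality,

$$D_{\eta_3}(s,t)\ge c\,r(t)^2v_\Omega^2-C|s-t|^2.\tag{19}$$

The path $\eta_3$ vanishes on $[0,\delta]$. It inherits the bounds on $y$, $\dot y$, $\varphi$ and $\langle g,y\rangle$.

**Step 5: combining the paths.** Set $\eta=A_1\eta_1\oplus A_2\eta_2\oplus A_3\eta_3$. Choose first $A_3$, then $A_1$, and then $A_2$ sufficiently large. By (16), (17) and (19), this can be done independently of $\delta$ and $\Omega$, so that $D_\eta(\star,t)\ge1$, $D_\eta(t,\star)\ge1$ and

$$D_\eta(s,t)\ge4r(t)^2v_\Omega^2+4|s-t|^2\qquad(\bar t\ge\delta).\tag{20}$$

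The uniform bound $C_0$ follows from the bounds on the three summands.

Take $\Omega\ge\omega_0(\delta)$ with $\delta^2\Omega^2\ge M$, and let $\bar t\ge4\delta$. If $t<\bar t/2$, then $4|s-t|^2\ge w$. Otherwise $r(t)=t$, and $4t^2v_\Omega^2\ge wv_\Omega^2\ge\min\{w,M|s-t|^2\}$.

It remains to check that $\eta$ is interpolable. On $[0,\delta]^2$, each summand satisfies the required inequality. For $\bar t\ge\delta$, it follows from (20), because $g$ is Lipschitz. For pairs formed by $\star$ and a time, the slack is at least $1$ and $g$ is bounded. ∎

## B Proofs of Theorems 1 and 2

In Theorem 2, the implications (c)⇒(a)⇒(b) are immediate. Assume (b). Then $J\ge0$ on all interpolable paths.

Let $P=I^2\setminus\{(\star,\star)\}$. This is a compact space consisting of a square and two intervals, and we set $w=1$ on the intervals. By (5), (6) and the continuity of $g$, the function $\bar D_\xi=D_\xi/w$ extends continuously to $P$, with value $0$ at the origin. The same formulas show that $\bar D_\xi\in C(P)$ and $J(\xi)$ depend continuously on $(z,g,\varphi(0))$ in the supremum norm. Write $e(\xi)=\max_P(-\bar D_\xi)_+$.

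**Step 1: an exact penalty.** By Lemma 1, there is $C_1>0$ such that $2J(\eta)\le C_1$ for all the paths $\eta$ that it provides. We show that

$$J(\xi)+C_1e(\xi)\ge0\quad\text{for every path }\xi.\tag{21}$$

By continuity, we may assume that $g$ is Lipschitz and is constant on some interval $[0,\delta]$. By (6), $D_\xi=0$ on $[0,\delta]^2$, and $|D_\xi(s,t)|\le B_\xi|s-t|^2$ on $[0,T]^2$ for some $B_\xi$.

Let $\varepsilon>e(\xi)$, and take $\eta$ from Lemma 1 with this $\delta$ and $M=\max\{1,B_\xi/\varepsilon\}$. Then $D_\xi\ge-\varepsilon D_\eta$ on $P$. Hence $\zeta=\xi\oplus2\varepsilon\eta$ satisfies $D_\zeta\ge\varepsilon D_\eta$.

The squared gradient differences of $\eta$ are bounded by a multiple of $D_\eta$. So are those of $\xi$: they vanish on $[0,\delta]^2$, while $D_\eta\ge|s-t|^2$ on the rest of the square and $D_\eta\ge1$ on the two intervals. Thus $\zeta$ is interpolable, and $0\le J(\zeta)\le J(\xi)+C_1\varepsilon$. Letting $\varepsilon\downarrow e(\xi)$ proves (21).

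**Step 2: separation.** For $v\in C(P)$, let

$$p(v)=\inf_\xi\Big\{J(\xi)+C_1\max_P(v-\bar D_\xi)_+\Big\}.$$

Using (21) for the lower bound and the zero path for the upper bound, we get $-C_1\|v\|_\infty\le p(v)\le C_1\max_Pv_+$. Direct sums and scaling show that $p$ is sublinear. By the Hahn–Banach theorem, some linear functional lies below $p$. This functional is bounded, and it is nonpositive on nonpositive functions. It is therefore given by a finite nonnegative measure $m$, and

$$\int_P\bar D_\xi\,dm\le p(\bar D_\xi)\le J(\xi)\quad\text{for every path }\xi.\tag{22}$$

Let $\hat\kappa$ and $\rho$ be the restrictions of $m$ to $\{\star\}\times[0,T]$ and $[0,T]\times\{\star\}$. Let $\Lambda$ equal $m/w$ on the square minus its diagonal, and zero on the diagonal. The diagonal does not contribute to (22).

**Step 3: absolute continuity.** Let $E\subset[0,T]$ be compact and Lebesgue null. Choose continuous functions $0\le\psi_n\le1$ that converge pointwise to $\mathbf 1_E$. Given a scalar path and $b\in\mathbb R$, replace $g$ by $g+b\psi_n$, keeping $z$ and $\varphi(0)$ fixed.

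As $n\to\infty$, the functions $y,\dot y,\varphi$ converge uniformly to those of the original path. The slacks are bounded by a fixed multiple of $w$, and they converge pointwise to $D_\xi(s,t)+b\mathbf 1_E(t)(y(t)-y(s))$. Pass to the limit in (22). Since $b$ is arbitrary,

$$\int_Ey\,d\hat\kappa+\int_{\{t\in E\}}\big(y(t)-y(s)\big)\,d\Lambda=0\quad\text{for every scalar path}.$$

The choice $z=1$, $G=0$ has $y\equiv1$, so $\hat\kappa(E)=0$. The identity then becomes $\int_0^Tn_E(u)\dot y(u)\,du=0$, where

$$n_E(u)=\Lambda\{t\in E,\ s<u<t\}-\Lambda\{t\in E,\ t<u<s\}.$$

We have $|n_E(u)|\le m(P)/u^2$ and $\int u|n_E(u)|\,du<\infty$. As $G$ is arbitrary, Fubini's theorem gives $\int_\tau^Tn_E(u)H(u,\tau)\,du=0$ for all $\tau>0$. Differentiating, we find that for almost every $\tau$,

$$H(\tau,\tau)n_E(\tau)=\int_\tau^Tn_E(u)\,\partial_\tau H(u,\tau)\,du.$$

By (R2) and Gronwall's inequality on each interval $[\tau_0,T]$ with $\tau_0>0$, we conclude that $n_E=0$ almost everywhere.

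Applying this conclusion to $E\cap[0,q]$ at points $u>q$ gives $\Lambda\{t\in E,\ t\le q<s\}=0$. Applying it to $E\cap[q,T]$ at points $u<q$ gives $\Lambda\{t\in E,\ s<q\le t\}=0$. A union over rational $q$ shows that $\Lambda\{t\in E\}=0$.

By inner regularity, $\hat\kappa$ and the $t$-marginal of the finite measure $w\Lambda$ are absolutely continuous. Hence $\hat\kappa=\kappa(t)\,dt$, and disintegration gives $\Lambda=\Lambda_t(ds)\,dt$. Inequality (22) now states that $Q\ge0$. This proves Theorem 2.

**Step 4: the kernel.** Assume Theorem 1(b), and take the multipliers given by Theorem 2. The paths with $y=g=0$ and $\varphi\equiv\pm1$ yield (8), so (10) holds. For any continuous scalar $g$, choose $z=\frac1\nu\int\alpha g$ in (10). This shows that $S\succeq0$ and completes the proof of Theorem 1. ∎

## C Proof of Proposition 2

**The kernel.** The solutions of (11) satisfy $X(t)=x_0-\int_0^tW(t,\tau)\nabla f(X(\tau))\,d\tau$, where

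$$\lambda\,\partial_tW+2tW+\varepsilon\dot\chi\,(W-\bar W)=t\tau,\qquad\partial_t\bar W=\dot\Pi W,\tag{23}$$

and $W=\bar W=0$ at $t=\tau$. Since $(1-16\varepsilon)t^2\le\lambda\le t^2$, this linear system has smooth coefficients on $(0,1]$. Thus $H=\partial_tW$ is smooth on $\Delta$. It equals $\tau^3/t^3$ for $t\le\frac14$, it is bounded for $t\ge\frac14$, and $H(t,t)=t^2/\lambda(t)$. Hence it is regular and has the stated diagonal bounds.

**Part (a).** Take $\kappa(t)=2t$, $\rho=0$ and $\Lambda_t(ds)=\varepsilon\dot\chi(t)\dot\Pi(s)\,ds$. Then (8) holds with $\theta=0$. Also $\int N(t,u)\,dt=\varepsilon(\Pi(u)-\chi(u))$, so the function $\lambda$ of Section 3.2 is the one in (11). By (23), $K(t,\tau)=t\tau\mathbf 1_{\tau\le t}$. Since $\alpha(t)=t$, we get $S(t,\tau)=(\nu-2)t\tau$ almost everywhere. Thus $\nu=2$ is valid.

For sharpness, take the scalar path with $z=1$, $g\equiv4$ and $\varphi=4y$. Here $U=1-t^2\ge0$, so $y>0$ on $[0,1]$ by (11). All slack terms in (7) vanish, and $Q=0$ by (10). Hence $4y(1)=2$. For $0<\sigma<\min y$, consider the Huber function equal to $2x^2/\sigma$ for $|x|\le\sigma$ and to $4|x|-2\sigma$ otherwise. It generates the trajectory $y$, and its final value is $2-2\sigma$. Let $\sigma\downarrow0$.

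**Part (b).** Put $t'=1-\delta$. Take $z=\varphi(0)=1$, with $g=1$ on $[0,t']$ and $g=\delta^{-1/2}$ on $(t',1]$. Although $g$ is discontinuous, (7) and (10) with $\Lambda=0$ remain valid by dominated convergence.

For small $\delta$, we have $0<U\le1$, and hence $0<y\le1$. On $(0,t']$,

$$\frac d{dt}(y-U)=-\frac{2t}\lambda(y-U)+\frac t2.$$

So $y>U\ge\frac34$ on this interval, and $y$ is strictly decreasing there. With $\bar y=\int_0^1\dot\Pi y$, the number $b=\bar y-y(\frac12)$ is positive and independent of $\delta$.

On $[t',1]$, equation (11) gives $\frac d{dt}[\lambda(\bar y-y)]=2t(\bar y-U)\le2$. For small $\delta$, the function $\lambda$ is increasing and at least $\frac12$ on this interval. Therefore

$$y(t)-y(t')\ge\Big(1-\frac{\lambda(t')}{\lambda(t)}\Big)b-4\delta.\tag{24}$$

We have $\varphi=y$ on $[0,t']$, and $\varphi=y(t')+\delta^{-1/2}(y-y(t'))$ afterwards. Thus $D(\star,t)=gy-\varphi\ge0$. By (24), also $D(t,\star)=\varphi\ge\frac34-4\sqrt\delta\ge0$ for small $\delta$.

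A certificate with $\Lambda=0$ therefore forces $J\ge0$ for these data. Since $\lambda(t')\le1-\varepsilon$ and $\lambda(1)=1$, we obtain

$$\theta+\nu\ge\varphi(1)\ge\varepsilon b\,\delta^{-1/2}.\qquad∎$$

## D Proof of Theorem 3

**Attainment.** Since $\ddot\beta=\mu\beta$, the vector $V=\dot\beta y+\frac12\beta\dot y$ satisfies $\dot V=-\beta g$ along (13). Hence

$$\frac d{dt}\big(\beta^2\varphi+\|V\|^2\big)=-2\beta\dot\beta\,D(\star,t)\le0.$$

This gives $\beta(T)^2\varphi(T)\le\theta\varphi(0)+\nu\|z\|^2$. Regularity follows from Section 2, and $H(t,t)=2$.

**Parameters for the lower bound.** Suppose that (3) holds and $\beta(\ell)<1$, where $\ell=\ell(H)$. After increasing $\theta$ slightly, we may assume that $\theta>0$ and $\beta(\ell')<1$ for some $\ell'>\ell$. On $[0,\ell']$, define

$$p(u)=\frac{\operatorname{ch}(\ell'-u)}{\beta(u)},\qquad R(u)=\frac{\operatorname{sh}(\ell'-u)}{\dot\beta(u)}.$$

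Direct computation gives $\dot p<0$, $\dot R<0$, $R(\ell')=0$, and

$$\dot p\dot R=(p+\mu R)^2,\qquad p(\ell')=1/\beta(\ell'),\qquad\theta p(0)+\nu R(0)=\beta(\ell').\tag{25}$$

Let $t_i=iT/n$. For $0\le i<n$, set

$$c_i=\frac{T^2}{2n^2}\sup\{|H(t,\tau)|:t_i<\tau\le t\le t_{i+1}\}.$$

By dominated convergence, $\ell_n:=\sum_i\sqrt{c_i}\to\ell$. Define $u_0=0$ and $u_{i+1}=u_i+\ell'\sqrt{c_i}/\ell_n$, so that $u_n=\ell'$. Put

$$p_i=p(u_i),\qquad R_i=R(u_i),\qquad z_i=\sqrt{R_i-R_{i+1}},\qquad\sigma_i=(p_i+\mu R_i)/z_i.$$

By (25), $c_i\sigma_i^2/(p_i-p_{i+1})\to(\ell/\ell')^2<1$ uniformly in $i$. We can therefore fix $n$ and $\varepsilon>0$ such that, for all $i<n$, we have $\mu c_i<1$ and

$$\frac{c_i\sigma_i^2}{1-\mu c_i}+\varepsilon<p_i-p_{i+1}.\tag{26}$$

**The function.** On $\mathbb R^n$, let $F_0=\max_{0\le i\le n}A_i$, where $A_n=0$ and

$$A_i(y)=\sigma_iy_i-\mu\sum_{j=i}^{n-1}z_jy_j\qquad(0\le i<n).$$

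For $z=(z_0,\dots,z_{n-1})$, we have $\|z\|^2=R_0$ and $A_i(z)=p_i$ for $i<n$.

Call $A_j$ *idle* at $y$ if $A_j(y)<F_0(y)-\varepsilon$. Let $F$ be a Moreau envelope of $F_0$ with a sufficiently small parameter. Then $F\ge0=F(0)$ and $F_0-\varepsilon\le F\le F_0$. Its gradient is Lipschitz, and $\nabla F(y)$ is a subgradient of $F_0$ at a point uniformly close to $y$. So $\nabla F(y)$ is a convex combination of the gradients of the pieces that are not idle at $y$.

Take $f=F+\frac\mu2\|\cdot\|^2$ and $x^*=0$. Start (2) at $z$, and write its solution as $y(t)=z+v(t)$.

**The trajectory.** We show by induction on $i<n$ that all $A_j$ with $j>i$ are idle on $[0,t_{i+1}]$. They are idle on $[0,t_i]$, by the induction hypothesis or, for $i=0$, by (26). Let $t^*$ be the first time in $(t_i,t_{i+1}]$ at which one of them is not idle. If there is no such time, let $t^*=t_{i+1}$.

On $[0,t^*)$, we have $\partial_jf(y)=\mu v_j$ for $i<j<n$. Uniqueness for linear Volterra equations gives $v_j=0$ on $[0,t^*]$. Hence $A_j(y(t^*))\le p_{i+1}$ for all $j>i$.

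For the same reason, $v_i$ and $\partial_if(y)$ vanish before $t_i$. On $[t_i,t^*)$, we have $|\partial_if(y)|\le\sigma_i+\mu|v_i|$. Integrating (2) gives $|v_i(t^*)|\le c_i\sigma_i/(1-\mu c_i)$. Since $0<\sigma_i-\mu z_i\le\sigma_i$, inequality (26) implies

$$A_i(y(t^*))=p_i+(\sigma_i-\mu z_i)v_i(t^*)>p_{i+1}+\varepsilon.$$

All later pieces are thus idle at $t^*$. So $t^*=t_{i+1}$, and the induction is complete.

For $i=n-1$, the last inequality gives $F(y(T))>p_n$. Also $F(z)\le p_0$. By (3) and (25), it follows that $1/\beta(\ell')\le\beta(\ell')$, which contradicts $\beta(\ell')<1$. ∎
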